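# A Sharp Threshold for Inference by Edge Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Edges that leave an observed variable can be deleted from a Bayesian network at no cost. We determine how far this survives when the variable is only almost observed. Suppose that the deleted edges have distinct tails, each reported by its own sensor with error probability $\epsilon$, and that each component of the simplified network meets at most $\Delta$ deleted edges. If $2(\Delta-1)\sqrt{\epsilon(1-\epsilon)}<1$, we compute posterior marginals with expected error $\delta$, in time polynomial in $1/\delta$ and exponential only in the treewidth of the simplified network. This holds for all parameters, any further evidence, and any number of deleted edges. If the inequality is reversed, a certain constant error is unattainable in polynomial time, unless learning parity with noise is easy. The threshold is exact for every $\Delta\ge3$, and we also locate it for every sensor on a binary variable. The algorithm is not tied to sensors: it turns any sufficiently reliable guess of the tails into accurate marginals.

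## 1 INTRODUCTION

Exact inference in a Bayesian network takes time exponential in its treewidth, but evidence can lower this cost. When a variable $Y$ is observed, its value can be substituted into the conditional probability tables (CPTs) of its children, and its outgoing edges can be removed. Only the treewidth of what remains is then relevant.

Choi, Chan and Darwiche [2005] asked whether edges can still be deleted when the evidence makes $Y$ nearly certain. They bounded the KL–divergence of the resulting approximation by
$$\log\frac{Pr'(\mathbf e)}{Pr(\mathbf e)}+\sum_{Y\to X}ENT(Y|\mathbf e),$$
where $Pr'$ is the simplified model and the sum collects the posterior entropies of the tails. They also showed that the first term can be unbounded. The second grows with the number of deleted edges. If every tail has a small but fixed error probability, a large network will contain many errors, and the bound says nothing about marginals.

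We study the computational question behind theirs: when is almost observing a variable as good as observing it? The answer is a threshold. Let the deleted edges have distinct tails, each with a sensor, and let each remaining component meet at most $\Delta$ of them. The critical error probability is
$$\epsilon_\Delta=\frac12\left(1-\sqrt{1-(\Delta-1)^{-2}}\right),$$
which is about $6.7\%$ for $\Delta=3$ and $2.9\%$ for $\Delta=4$.

Below $\epsilon_\Delta$, the effect of all deleted edges can be recovered to any accuracy with polynomial overhead. We obtain marginals, posterior samples and the probability of evidence. The CPTs may be deterministic, and the evidence other than the sensor readings may be arbitrarily unlikely. Above $\epsilon_\Delta$, a standard cryptographic assumption rules out constant accuracy for a single marginal. This is so even when the simplified network is a forest and all evidence is sampled from the model.

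Section 2 defines the deletion of edges and a measure of how nearly a variable is determined. Section 3 gives the algorithm and its error bounds, and Section 4 shows that its threshold is exact. We review previous work in Section 5 and conclude in Section 6. All proofs are in the appendices.

## 2 DELETING EDGES

Let $N$ be a Bayesian network with rational parameters, whose variables have at most $d$ states. A *sensor* on $Y$ is an observed leaf whose only parent is $Y$.

**Definition 1 (Pieces)** *Let $\mathbf Y$ be a set of variables, called cut variables. Let $N'$ result from deleting all edges that leave a cut variable, except edges into sensors.*

- *A piece is a connected component of $N'$.*
- *The border of a piece consists of the cut variables that lie in it or have a child in it.*
- *We write $w$ for the treewidth of $N'$, $\Delta$ for the largest size of a border, and $c$ for the largest number of edges deleted at one variable.*

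Thus $c=1$ means that the deleted edges have distinct tails. Pieces may be arbitrarily large.

Fix evidence $\mathbf e$ with $Pr(\mathbf e)>0$. For a piece $u$, multiply its CPTs, enter the evidence, and sum out the variables that are not cut variables. This gives a table $\phi_u$ over the border of $u$, and
$$P(\mathbf y)\stackrel{def}{=}Pr(\mathbf y|\mathbf e)=\frac{1}{Pr(\mathbf e)}\prod_u\phi_u(\mathbf y).\tag{1}$$
Each table requires at most $d^\Delta$ runs of exact inference on its piece. For a variable $X$ in piece $v$, the distribution $Pr(X|\mathbf y,\mathbf e)$ depends only on the border of $v$ and is computed in the same way. It therefore suffices to find the marginal of $P$ on one border.

We express what is known about a cut variable by a penalty on each of its values.

**Definition 2 (Ambiguity)** *A scoring assigns a number $\rho_Y(y)>0$ to each value of each cut variable, such that*
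$$\rho_Y(y)\,\rho_Y(y')\ge1\quad\text{whenever } y\ne y'.$$
*For $T\subseteq\mathbf Y$, put $\rho_T(\mathbf y)=\prod_{Y\in T}\rho_Y(y)$. Let the evidence and the scoring be chosen, possibly at random, and then draw $\mathbf y$ from $Pr(.|\mathbf e)$. The cut variables have ambiguities $B_Y$ if*
$$\mathbb E\,\rho_T(\mathbf y)\le\prod_{Y\in T}B_Y\quad\text{for all }T\subseteq\mathbf Y.$$

The algorithm receives the evidence and the scoring. There are two main sources of scorings.

*Guesses:* Suppose that we guess each cut variable. Suppose also that, in some order, each guess is wrong with probability at most $\epsilon\le1/2$, given which earlier guesses are wrong. Score the guessed value by $\sqrt{\epsilon/(1-\epsilon)}$ and all other values by the reciprocal. Taking expectations one variable at a time gives the ambiguity
$$B=2\sqrt{\epsilon(1-\epsilon)}.\tag{2}$$
This covers three situations.

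- Each cut variable has a sensor that errs with probability at most $\epsilon$. The other evidence $\mathbf e_0$ is arbitrary, and the readings are drawn from $Pr(.|\mathbf e_0)$.
- The evidence is fixed, and $Pr(Y_i\ne\hat y_i|y_1,\dots,y_{i-1},\mathbf e)\le\epsilon$ for known values $\hat y_i$. Our guarantees then involve no averaging.
- The evidence is sampled from $N$, and each cut variable departs from a default value with probability at most $\epsilon$, whatever the state of its parents.

*Binary sensors:* Let each cut variable be binary, with a sensor $\theta_{r|y}$ whose readings are drawn as above. The score $\sqrt{\theta_{r|\bar y}/\theta_{r|y}}$ gives as ambiguity the Bhattacharyya coefficient
$$B=\sum_r\sqrt{\theta_{r|0}\,\theta_{r|1}}.\tag{3}$$

In both cases, scores that are irrational, zero or infinite can be replaced by positive rationals, at an arbitrarily small increase in $B$.

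## 3 QUALITY OF APPROXIMATION

### 3.1 RESTORING EDGES LOCALLY

Fix a query variable $X$ in a piece $v$. Let $G$ be the graph whose vertices are the cut variables and one further vertex $0$. Two cut variables are adjacent if they share a border, and $0$ is adjacent to the border of $v$.

Call $S\subseteq\mathbf Y$ *rooted* if $S\cup\{0\}$ is connected. Let $S^+$ consist of $S$ and the cut variables adjacent to $S\cup\{0\}$, so that $\emptyset^+$ is the border of $v$. Let $\phi_S$ be the product of the tables whose border meets $S$. It is a function of $S^+$. For fixed values on $S^+\setminus S$, it gives the unnormalized posterior of $S$ when the edges out of $S$ are restored.

A *witness tree* is a subtree of $G$, rooted at $0$, in which every path from the root is chordless in $G$. We use the same letter $T$ for the tree and its set of cut variables. Given a parameter $z>0$, its weight is
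$$\omega(T)=z^{l}(1+z)^{|T|-l},$$
where $l$ is the number of its cut variables that are leaves.

**Definition 3 (Level-$L$ Program)** *The unknowns are distributions $\mu_S$ over the instantiations of $S^+$, one for each rooted $S$ with $|S|\le2L$. The constraints are:*

- *If $S\subseteq S'$, then $\mu_S$ is the marginal of $\mu_{S'}$.*
- *If $\mathbf a$ and $\mathbf b$ agree on $S^+\setminus S$, then $\mu_S(\mathbf a)\phi_S(\mathbf b)=\mu_S(\mathbf b)\phi_S(\mathbf a)$.*

*The objective is to minimize*
$$\Psi(\mu)=\sum_{T:\,|T|\le L}\omega(T)\;\mathbb E_{\mu_T}[\rho_T],$$
*where $T$ ranges over witness trees. An optimal $\mu$ gives the estimate $\sum_{\mathbf a}\mu_\emptyset(\mathbf a)Pr(X|\mathbf a,\mathbf e)$. The conditional is computed inside $v$, and is arbitrary when $\phi_v(\mathbf a)=0$.*

This is a linear program, and by (1) the marginals of $P$ are feasible for it. The constraints alone do not determine the answer. For example, suppose that the CPTs of a large connected network force all cut variables to be equal. Then every constant instantiation of positive probability is feasible, however strongly the evidence favors another. The objective selects a solution that fits the scoring, and this is enough. We measure error by total variation distance.

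**Theorem 1** *For every evidence of positive probability, every scoring and every $z>0$, the level-$L$ estimate of $Pr(X|\mathbf e)$ has error at most*
$$\Psi(P)\,(1+z)^{-L}.$$

### 3.2 DELETING MANY EDGES

The quantity $\Psi(P)$ is controlled by a sum over paths. Call an integer $\chi$ a *path bound* if, for every query piece and every vertex $u$ of $G$,
$$\sum_{u,Y_1,\dots,Y_t}\ \prod_{i=1}^tB_{Y_i}\le\chi.$$
The sum is over chordless paths that start at $u$ and continue through $t\ge0$ cut variables.

**Theorem 2** *Fix $c$, $\Delta$ and $d$. Let $\chi$ be a path bound, and let $z=1/(8\chi^2)$. The level-$L$ estimate has expected error at most*
$$2(1+z)^{-L}.$$
*Hence expected error $\delta$ is achieved by a deterministic algorithm, in time polynomial in the input size, $d^w$ and $(2/\delta)^{\chi^2}$.*

*Moreover, for fixed $\chi$, randomized time polynomial in the input size, $d^w$ and $1/\delta$ suffices to do the following:*

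- *sample from a distribution whose expected distance from $Pr(.|\mathbf e)$ is at most $\delta$;*
- *estimate $Pr(\mathbf e)$ within a factor $1\pm\delta$, with probability at least $1-\delta$.*

Expectations and probabilities include any randomness in the evidence. The error bound involves neither the CPTs, nor $Pr(\mathbf e)$, nor the number of deleted edges. As a guide to choosing edges, it says that their total entropy may be large, provided that ambiguous edges do not line up into many long paths.

Suppose that all ambiguities are at most $B$. A cut variable lies on at most $c+1$ borders, and a chordless path cannot leave a variable through a border that contains the preceding vertex. So after its first step the path has at most $c(\Delta-1)$ continuations. If
$$c(\Delta-1)B<1,\tag{4}$$
then any integer $\chi\ge1+(c+1)\Delta B/(1-c(\Delta-1)B)$ is a path bound.

For example, let every variable have a sensor, at most $p$ parents and at most $c$ other children. Cutting at all variables shows that inference is polynomial whenever $cpB<1$.

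## 4 THE THRESHOLD

For $c=1$, Condition (4) cannot be weakened by any efficient algorithm. We use the usual assumption on learning parity with noise, in its syndrome form [Blum *et al.*, 1993; Fischer and Stern, 1996].

**Assumption (LPN)** *Fix any $p\in(0,1/2)$. Let $H\in\mathbb F_2^{m\times2m}$ and $v\in\mathbb F_2^m$ be uniform, and let $s\in\mathbb F_2^{2m}$ have independent Bernoulli$(p)$ entries. No randomized polynomial-time algorithm distinguishes $(H,Hs)$ from $(H,v)$ with constant advantage.*

**Theorem 3** *Fix $\Delta\ge3$ and a sensor for binary variables, with coefficient $B$ as in (3). Consider networks with $c=1$, borders of size at most $\Delta$, and a bounded number of states per variable, in which every cut variable is binary and carries this sensor.*

1. *If $(\Delta-1)B<1$, then marginals can be computed with expected error $\delta$ in time polynomial in the input size, $d^w$ and $1/\delta$. The evidence other than the readings is arbitrary.*
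2. *If $(\Delta-1)B>1$, then under LPN there is a constant $\delta_0>0$ such that no randomized polynomial-time algorithm achieves expected error $\delta_0$ on all such networks. This holds even if the pieces are trees of constant size and all evidence is sampled from the network.*

A sensor that flips its input with probability $\epsilon$ has the coefficient (2). Since (2) is also an ambiguity for every sensor of error $\epsilon$, on any alphabet, the threshold for that class is exactly $\epsilon_\Delta$. For a sensor that either reports the true value or fails visibly, the critical failure probability is $1/(\Delta-1)$. Finally, $\epsilon_\Delta\to0$ as $\Delta$ grows. So no positive error rate is safe on the basis of the treewidth of $N'$ alone.

The hard networks of Appendix B compute a linear map $s\mapsto Hs$, with each intermediate bit spread over many edges as their parity. Just above the threshold, the readings reveal most edges reliably. There are nevertheless so many long paths that, on some of them, the readings cannot tell a configuration from its complement. We show that a copy of the whole circuit can be hidden along such paths, together with a constant fraction of its inputs.

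## 5 PREVIOUS WORK

Kjærulff [1994] and van Engelen [1997] bounded the effect of removing dependencies on the prior distribution. Choi *et al.* [2005] made deletion depend on the evidence and posed the question studied here. Choi and Darwiche [2006a; 2006b; 2008] later related deletion to belief propagation, optimized its parameters, and gave a correction that is exact for one edge. Bounded conditioning [Horvitz *et al.*, 1989] enumerates likely instantiations of a cutset. At a constant error rate, exponentially many may be needed. None of these methods comes with a guarantee of arbitrary accuracy in polynomial time in our setting.

The second constraint of Definition 3 consists of the Dobrushin–Lanford–Ruelle equations. Rosen-Zvi *et al.* [2005] based inference algorithms on them, and Fawzi and Fawzi [2025] proved that the associated linear programs converge under spatial mixing. Linear programs that simulate a coupling are due to Moitra [2019]. The general result of Chen *et al.* [2024] in that line requires coupling independence under all conditionings and lower bounds on marginals. Both can fail here, and the objective $\Psi$ takes their place. Our analysis uses van den Berg's [1993] exchange of two samples on their cluster of disagreement, and a tree sum in the manner of Aizenman and Newman [1984]. Zhang and Gopalakrishnan [2025] showed that finite-temperature Gibbs distributions have local denoisers under sufficiently weak noise, without locating a computational threshold.

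The number $\epsilon_\Delta$ is known in coding theory as the best decoding threshold of cycle codes of $\Delta$-regular graphs [Decreusefond and Zémor, 1997; Tillich and Zémor, 1997]. That is a statistical statement about one family of models. Theorem 3 shows that the same number is the computational threshold over all CPTs, much as the uniqueness threshold is for the hard-core model [Weitz, 2006; Sly, 2010]. Protecting a circuit by splitting its bits into parity shares is an idea from cryptography [Ishai *et al.*, 2003]. The work in Appendix B is to make it succeed at every noise level above the threshold.

## 6 CONCLUSION

We identified the exact noise level up to which almost observed variables simplify a network as observed ones do. Below it, a local linear program recovers the effect of any number of deleted edges. Above it, inference is hard under LPN. We have not settled the critical case $(\Delta-1)B=1$. For $c>1$, the two bounds differ by a factor $c$ in $B$. The degree of our polynomial is large and grows near the threshold, and we have not evaluated the method empirically.

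**References**

[Aizenman and Newman, 1984] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 36, 1984.

[Blum *et al.*, 1993] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[Bollobás and Fernandez de la Vega, 1982] B. Bollobás and W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 2, 1982.

[Chen *et al.*, 2024] X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou. Deterministic counting from coupling independence. arXiv:2410.23225, 2024.

[Choi *et al.*, 2005] A. Choi, H. Chan, and A. Darwiche. On Bayesian network approximation by edge deletion. In *UAI*, 2005. arXiv:1207.1370.

[Choi and Darwiche, 2006a] A. Choi and A. Darwiche. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In *AAAI*, 2006.

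[Choi and Darwiche, 2006b] A. Choi and A. Darwiche. A variational approach for approximating Bayesian networks by edge deletion. In *UAI*, 2006.

[Choi and Darwiche, 2008] A. Choi and A. Darwiche. Approximating the partition function by deleting and then correcting for model edges. In *UAI*, 2008.

[Decreusefond and Zémor, 1997] L. Decreusefond and G. Zémor. On the error-correcting capabilities of cycle codes of graphs. *Combin. Probab. Comput.*, 6, 1997.

[Fawzi and Fawzi, 2025] H. Fawzi and O. Fawzi. Convergence of linear programming hierarchies for Gibbs states of spin systems. arXiv:2506.06125, 2025.

[Fischer and Stern, 1996] J.-B. Fischer and J. Stern. An efficient pseudo-random generator provably as secure as syndrome decoding. In *EUROCRYPT*, 1996.

[Horvitz *et al.*, 1989] E. Horvitz, H. J. Suermondt, and G. Cooper. Bounded conditioning: Flexible inference for decisions under scarce resources. In *UAI*, 1989.

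[Ishai *et al.*, 2003] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[Kjærulff, 1994] U. Kjærulff. Reduction of computational complexity in Bayesian networks through removal of weak dependences. In *UAI*, 1994.

[Moitra, 2019] A. Moitra. Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM*, 66, 2019.

[Rosen-Zvi *et al.*, 2005] M. Rosen-Zvi, M. I. Jordan, and A. Yuille. The DLR hierarchy of approximate inference. In *UAI*, 2005.

[Sly, 2010] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[Tillich and Zémor, 1997] J.-P. Tillich and G. Zémor. Optimal cycle codes constructed from Ramanujan graphs. *SIAM J. Discrete Math.*, 10, 1997.

[van den Berg, 1993] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 152, 1993.

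[van Engelen, 1997] R. A. van Engelen. Approximating Bayesian belief networks by arc removal. *PAMI*, 19, 1997.

[Weitz, 2006] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[Zhang and Gopalakrishnan, 2025] Y. F. Zhang and S. Gopalakrishnan. Stability of mixed-state phases under weak decoherence. arXiv:2511.01976, 2025.

## A PROOFS

Write $P_S$ for the marginal of $P$ on $S^+$. Tables that are not factors of $\phi_S$ do not mention $S$. So by (1),
$$P_S(\mathbf a)=\phi_S(\mathbf a)\,\psi_S(\mathbf a),\tag{5}$$
where $\psi_S$ depends only on $S^+\setminus S$.

**Proof of Theorem 1.** Let $\mu$ be optimal. It need not come from any global distribution, so we compare it with $P$ by a local experiment.

Start with $S=\emptyset$, and draw $\mathbf a\sim\mu_\emptyset$ and $\mathbf b\sim P_\emptyset$ independently. While $|S|<L$ and the two instantiations differ somewhere in $S^+\setminus S$, add the first such variable to $S$, in a fixed order. Then extend $\mathbf a$ and $\mathbf b$ to the new $S^+$ independently, using the conditionals of $\mu_S$ and $P_S$. Throughout, $S$ is rooted, and $\mathbf a$ and $\mathbf b$ differ on every variable of $S$.

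*Runs that stop early cause no error.* Call $(S,\mathbf a,\mathbf b)$ admissible if the growth rule, applied to $\mathbf a$ and $\mathbf b$, stops at $S$. This property is symmetric in $\mathbf a$ and $\mathbf b$. By the first constraint, an admissible triple is the outcome with probability $\mu_S(\mathbf a)P_S(\mathbf b)$. If $|S|<L$, then $\mathbf a$ and $\mathbf b$ agree on $S^+\setminus S$. The second constraint and (5) then give
$$\mu_S(\mathbf a)P_S(\mathbf b)=\mu_S(\mathbf b)P_S(\mathbf a).$$
So on the event $|S|<L$, the two initial draws have the same distribution. Hence the distance between $\mu_\emptyset$ and $P_\emptyset$ is at most the probability that $|S|=L$ at the end.

*Long runs are paid for by the objective.* Suppose that $|S|=L$, and take a breadth-first tree of the subgraph induced by $S\cup\{0\}$. Its paths from the root are shortest paths in that subgraph, so all its rooted subtrees are witness trees. Their weights sum to $(1+z)^L$. Indeed, $\omega(T)$ is the sum of $z^{|A|}$ over the sets $A\subseteq S$ whose ancestors, together with $A$, form $T$.

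For each such $T$ we have $\rho_T(\mathbf a)\rho_T(\mathbf b)\ge1$, and so $\rho_T(\mathbf a)+\rho_T(\mathbf b)\ge2$. Every outcome therefore satisfies
$$(1+z)^L\,\mathbf 1[|S|=L]\le\sum_{|T|\le L}\omega(T)\,\mathbf 1[T\subseteq S]\,\frac{\rho_T(\mathbf a)+\rho_T(\mathbf b)}2.\tag{6}$$

Fix $T$. At every stage, $S\cup T$ is rooted and has at most $2L$ elements. By the first constraint, $\mathbb E_{\mu_{S\cup T}}[\rho_T\,|\,\mathbf a]$ is a nonnegative martingale along the experiment. Its mean is $\mathbb E_{\mu_T}[\rho_T]$, and its final value is $\rho_T(\mathbf a)$ if $T\subseteq S$. Thus
$$\mathbb E\big[\mathbf 1[T\subseteq S]\,\rho_T(\mathbf a)\big]\le\mathbb E_{\mu_T}[\rho_T],$$
and the same holds for $\mathbf b$ and $P$.

By (6), the probability that $|S|=L$ is at most $(1+z)^{-L}(\Psi(\mu)+\Psi(P))/2$. Optimality gives $\Psi(\mu)\le\Psi(P)$. Passing from the border of $v$ to $X$ does not increase the distance. △

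**Proof of Theorem 2.** By Definition 2, $\mathbb E\,\Psi(P)\le\sum_T\omega(T)\prod_{Y\in T}B_Y$. We show that this sum is at most $2$.

Consider trees rooted at any vertex of $G$, whose other vertices are cut variables and whose paths from the root are chordless. A *marking* is a set $A$ of non-root vertices that includes all non-root leaves. The value of a marked tree is $z^{|A|}\prod B_Y$, with the product over non-root vertices. Our sum is the total value of the marked trees rooted at $0$. A *branch* is a marked tree whose root has one child.

Put $g=1/(2\chi)\le1/2$, so that $z=g^2/2$. We show by induction on $k$ that the branches at any vertex with at most $k$ non-root vertices have total value at most $g$. A branch begins with a chordless path to the first non-root vertex $Y$ that is marked or has two or more children. Below $Y$ hangs a set of smaller branches, with at least two members if $Y$ is unmarked. By induction, sets of $j$ such branches have total value at most $g^j/j!$. The total is therefore at most
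$$\chi\,(ze^g+e^g-1-g)\le2\chi g^2=g.$$
A marked tree at $0$ is a set of branches, so the sum is at most $e^g<2$. Theorem 1 now gives the error bound.

The graph $G$ has degree at most $D=(c+1)\Delta$. It has at most $(eD)^j$ subtrees with $j$ edges containing $0$, and $|S^+|\le D(|S|+1)$ for rooted $S$. So the program has size $2^{O(L)}$, and $L=O(\chi^2\log(2/\delta))$ suffices.

For the last two claims, let $Y_1,\dots,Y_k$ be the cut variables, draw $\mathbf y\sim P$, and add $y_1,\dots,y_{i-1}$ to the evidence. The joint law of $\mathbf y$ and the scoring is unchanged, and so are the ambiguities. We can therefore estimate $Pr(Y_i|y_1,\dots,y_{i-1},\mathbf e)$ with expected error $\alpha^3/d$, where $\alpha=\delta/(4k)$. Sampling sequentially from these estimates can be coupled to return $\mathbf y$, except with probability $k\alpha^3/d\le\delta/4$. (The output is arbitrary if a program is infeasible.) The other variables are then sampled within their pieces.

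Let $p_i$ be the true conditional probability of $y_i$, and let $\hat p_i$ be its estimate. Each of the events $p_i<\alpha/d$ and $|\hat p_i-p_i|>\alpha^2/d$ has probability at most $\alpha$. So all the ratios $\hat p_i/p_i$ lie in $[1-\alpha,1+\alpha]$, except with probability $\delta/2$. By (1), $\prod_u\phi_u(\mathbf y)/\prod_i\hat p_i$ is then within a factor $1\pm\delta$ of $Pr(\mathbf e)$. △

Part 1 of Theorem 3 follows from Theorem 2 and (4).

## B HARD NETWORKS

We prove Part 2 of Theorem 3. Assume that $(\Delta-1)B>1$. Constants depend only on $\Delta$ and the sensor, and bits are added modulo $2$.

### B.1 NOISE AND SWITCHES

We shall build a graph with a bit $x_f$ on each edge $f$. The cut variable of $f$ holds $x_f+t_f$, where $t_f$ is a uniform *mask* built into the CPTs. Let $r_f$ be its reading.

Put $\nu(t,r)=\theta_{r|t}/2$, and say that *flipping* $(t,r)$ turns it into $(t+1,r)$. The list of all pairs $(t_f,r_f)$ can be written as $x\circ\xi$. Here the *noise* $\xi$ has independent coordinates of law $\nu$, is independent of $x$, and is flipped wherever $x_f=1$. We also write $\nu$ for its products.

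Let $\gamma$ be a set of $j$ edges, identified with its indicator vector. Then
$$\sum_\xi\min\{\nu(\xi),\nu(\gamma\circ\xi)\}=B^j\,\mathbb E\,e^{-|\Lambda|/2},$$
where $\Lambda=\log(\nu(\xi)/\nu(\gamma\circ\xi))$, and $\xi$ is drawn with probability $B^{-j}\sqrt{\nu(\xi)\nu(\gamma\circ\xi)}$. Under this law, $\Lambda$ is a sum of $j$ independent, bounded, symmetric variables. By Jensen's inequality, there is a constant $\sigma\ge0$ such that, for all $j\le\ell$,
$$\sum_\xi\min\{\nu(\xi),\nu(\gamma\circ\xi)\}\ge\frac1K,\qquad K\stackrel{def}{=}B^{-\ell}e^{\sigma\sqrt\ell}.\tag{7}$$

**Lemma 1** *There are constants $M$ and $\ell$ with $8K\le M$, and a connected graph with $2M$ dangling edges, called ports, with two properties. Every vertex has degree at most $\Delta$, ports included. Any two ports are joined by a path of at most $\ell$ edges, the ports included.*

**Proof.** For large even $k$, there is a $\Delta$-regular graph on $k$ vertices with diameter $(1+o(1))\log_{\Delta-1}k$ [Bollobás and Fernandez de la Vega, 1982]. For a constant $R$, greedily choose $2M=\Omega(k)$ edges at pairwise distance at least $R$. Subdivide each by a new vertex that carries a port. A shortest path of length $j$ contains at most $j/R+1$ chosen edges, so we can take $\ell=(1+1/R+o(1))\log_{\Delta-1}k$. Then
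$$K=k^{(1+1/R)\beta+o(1)},\qquad\beta=\frac{\log(1/B)}{\log(\Delta-1)}<1.$$
Choose $R$ so that $(1+1/R)\beta<1$, and then choose $k$ large. △

Call this graph a *switch*. Divide its ports into $M$ left and $M$ right ports, and fix a short path for each pair. Fix an integer $\lambda\ge3$ with $K^{1/(\lambda-1)}\le\sqrt2$. For large $n$, let $h=\lceil12\log_2n\rceil$. An *address* is a word in $[M]^h$, so there are polynomially many addresses.

A *link* has edges at levels $0,\dots,\lambda h$, one per address at each level. Its layer $j\in\{1,\dots,\lambda h\}$ has one switch for each word $q\in[M]^{h-1}$. The left ports of this switch are the edges $aq$ of level $j-1$, and its right ports are the edges $qa$ of level $j$, for $a\in[M]$.

A string of $(\lambda+1)h$ digits defines a *route* through the link. At level $j$, the route uses the edge spelled by digits $j+1,\dots,j+h$. Its switch in layer $j$ is therefore determined by the *window* of digits $j+1,\dots,j+h-1$. The first and last $h$ digits are its end addresses, and the other digits are *interior*. Any two end addresses are joined by a route, so a link is connected.

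### B.2 THE NETWORK

Let $H\in\mathbb F_2^{m\times n}$, with $m\le n$, no zero column, and at least two ones in each row. Take the following circuit for $s\mapsto Hs$. Each input feeds a binary tree of copy gates, with one outgoing wire for each one in its column. Each row has a binary tree of adders, whose root has no outgoing wire. The inputs and gates are called *junctions*. Each has degree at most $3$, and there are at most $3n^2$ wires.

Replace each junction by one vertex per address. Replace each wire by a link, whose end edges are attached to the vertices with the same addresses. Fix an address $\alpha^*$. In each root adder, call the vertex at $\alpha^*$ an *output*. An assignment $x$ of bits to the edges is a *solution for $s$* if:

- the edge at address $\alpha^*$ of input $i$ carries $s_i$, and the other edges at that input carry $0$;
- the three bits at each copy vertex are equal;
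- the bits at each switch or adder vertex, other than the outputs, sum to $0$.

The total parity is the same at both ends of a link. Hence the bits at the output of row $j$ sum to $(Hs)_j$.

Direct the edges at input and copy vertices along their wires. The switch and adder vertices form connected regions of two kinds: a link that enters a copy gate, or the adders of one row together with the links that enter them. In each region choose a *last* vertex, namely one with an edge into a copy vertex in the first case, and the output in the second. Order the region by decreasing distance from its last vertex, and direct its internal edges forward in this order. The whole graph is now acyclic, and every vertex other than an output has an outgoing edge.

Each vertex becomes a variable, whose value lists the bits on its outgoing edges. At a switch or adder vertex, the list is uniform subject to the parity constraint. A copy vertex copies, and an output holds the sum of its incoming bits. Each edge $f$ becomes a cut variable with a sensor. It holds $x_f+t_f$, is a child of the variable at the tail of $f$, and is a parent of the variable at its head.

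This is a Bayesian network of polynomial size with $c=1$. Its borders have size at most $\Delta$, and its pieces are trees with at most $2\Delta+1$ nodes. Given the inputs $s$, the edge bits form a uniformly random solution for $s$, which we denote by $x(s)$. The evidence consists of the readings and the outputs $Hs$.

### B.3 HIDING THE INPUTS

Assign each edge to one switch: an internal edge to its own switch, an edge of level $j\ge1$ to its switch in layer $j$, and an edge of level $0$ to its switch in layer $1$. To *plant* a route $\gamma$ is to draw the noise of each switch of the link independently, with probability proportional to $\min\{\nu(\xi),\nu(\gamma\circ\xi)\}$ on the edges of that switch. The planted noise is invariant under flipping $\gamma$.

Its density $L^\gamma$ with respect to $\nu$ is a product over switches. Each factor has mean $1$, equals $1$ off the route, and is at most $K$ by (7). So for two routes, or two systems of routes with at most one route per link,
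$$\mathbb E_\nu\big[L^\gamma L^{\gamma'}\big]\le K^{J},\tag{8}$$
where $J$ is the number of shared switches. The left side equals $1$ if $J=0$. The same facts hold within any set of layers.

**Lemma 2** *Let $C=12K^4$, and let $n$ be large.*

1. *Choose a route in every link, using a uniform address for each junction and uniform interior digits. Two independent choices satisfy $\mathbb E K^J\le1+2^{2-h}$.*
2. *In one link, fix both end addresses and choose the interior digits uniformly. Two independent choices satisfy $\mathbb EK^J\le C$. The event that they share a switch in layers $h+1,\dots,2h$ contributes at most $2^{-h/2}$ to this expectation.*

**Proof.** In each link, a *run* is a maximal interval of positions on which the two strings agree, provided that its length is at least $h-1$. A run of length $r$ contains at most $r-h+2$ windows. If it meets at most one end address, it has at least $r-h$ interior digits. Otherwise it has all $(\lambda-1)h$ interior digits and at most $\lambda h$ windows. Hence
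$$J\le\frac{\lambda}{\lambda-1}\,\#\{\text{interior digits in runs}\}+2\,\#\{\text{runs}\}.\tag{9}$$

For Part 1, let $U$ be the set of digits that lie in runs, and let $k=|U|$. A digit belongs to at most three links, so there are at most $3k/(h-1)$ runs. By (9) and the choice of $\lambda$, we get $K^J\le(2K)^k$. There are fewer than $n^3$ possible runs, so at most $n^{9k/(h-1)}\le2^k$ sets $U$ of size $k$ can occur. Each occurs with probability at most $M^{-k}$. Since $k=0$ or $k\ge h-1$,
$$\mathbb EK^J\le1+\sum_{k\ge h-1}(4K/M)^k\le1+2^{2-h}.$$

For Part 2, let $U$ consist of the interior digits in runs, and again let $k=|U|$. There are at most two runs that meet the ends, and at most $k/(h-1)$ others. So $K^J\le K^4(2K)^k$, and at most $(k+1)^22^k$ sets $U$ of size $k$ can occur. Thus
$$\mathbb EK^J\le K^4\sum_{k\ge0}(k+1)^22^{-k}=C.$$
The windows of layers $h+1,\dots,2h$ are interior, so sharing a switch there forces $k\ge h-1$. Those terms sum to at most $2^{-h/2}$. △

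Divide the link that leaves an input into a *front* (layers $1,\dots,h$), a *gap* (layers $h+1,\dots,2h$) and a *rear*. Its routes will start at $\alpha^*$. The part of a route in the front depends only on the block $\mathbf p$ of digits $h+1,\dots,2h$. The part in the rear depends only on later digits.

Let $\gamma_{\mathbf p}$ be the part in the front, and let $L_1^{\mathbf p}$ be its planted density. As functions of the noise on the front, define
$$Z=\mathbb E_{\mathbf p}L_1^{\mathbf p},\qquad F^{\mathbf p}(\xi)=L_1^{\mathbf p}(\xi)\,\mathbf 1\big[Z(\xi)\le4C,\ Z(\gamma_{\mathbf p}\circ\xi)\le4C\big],\qquad F=\mathbb E_{\mathbf p}F^{\mathbf p}.$$
Then $F\le4C$, and the measure $F^{\mathbf p}\nu$ is invariant under flipping $\gamma_{\mathbf p}$.

When a uniform $\mathbf p$ is planted, $Z(\xi)$ has mean $\mathbb E_\nu Z^2$, which is at most $C$ by (8) and Lemma 2. By invariance, $Z(\gamma_{\mathbf p}\circ\xi)$ has the same mean. Markov's inequality gives $a\stackrel{def}{=}\mathbb E_\nu F\ge1/2$.

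Declare each input *hidden* with probability $F/(4C)$, evaluated on the noise of its own front. This probability is computable in polynomial time. The set $I$ of hidden inputs contains each input independently, with probability at least
$$\eta=1/(8C).$$

**Theorem 4** *Condition on any value of $I$. If $s$ and $s'$ agree outside $I$ and $Hs=Hs'$, then the laws of $x(s)\circ\xi$ and $x(s')\circ\xi$ are within distance $O(n^{-2})$.*

**Proof of Theorem 4.** Let $\nu_I$ be the law of $\xi$ given $I$. Under it, the fronts are independent, each hidden front has density $F/a$, and the noise outside the fronts is independent of them with law $\nu$.

Define a second law $\nu_I^*$ as follows. Give each input the address $\alpha^*$ and every other junction a uniform address. Given these addresses, treat the links independently.

- On the link of an input outside $I$, draw the noise as under $\nu_I$.
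- On the link of a hidden input, draw $\mathbf p$ and the noise of the front with joint density $F^{\mathbf p}/a$, relative to a uniform $\mathbf p$ and $\nu$. Draw the remaining interior digits $\mathbf q$ uniformly, and plant the route in the gap and the rear.
- On every other link, plant a route with uniform interior digits.

*Under $\nu_I^*$ the two laws coincide.* Condition on all routes. Evaluate the circuit on $s+s'$, and let $\gamma$ be the union of the routes of the wires that carry $1$. These routes exist because $s+s'$ vanishes outside $I$. Since $H(s+s')=0$, every adder meets an even number of them, so $\gamma$ is a solution for $s+s'$. Hence $x(s)+\gamma$ is distributed as $x(s')$. Also, $\gamma\circ\xi$ is distributed as $\xi$, independently of $x(s)$. The claim follows from
$$x(s)\circ\xi=(x(s)+\gamma)\circ(\gamma\circ\xi).$$

*The laws $\nu_I^*$ and $\nu_I$ are close.* Condition on the addresses, and consider the link of a hidden input. Let $L_2^{\mathbf p\mathbf q}$ and $L_3^{\mathbf q}$ be the planted densities on its gap and rear. The density of its noise is $\mathbb E_{\mathbf p,\mathbf q}[F^{\mathbf p}L_2^{\mathbf p\mathbf q}L_3^{\mathbf q}]/a$. Replacing $L_2$ by $1$ changes this density by
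$$\frac1a\,\mathbb E_{\mathbf p,\mathbf q}\big[F^{\mathbf p}\,(L_2^{\mathbf p\mathbf q}-1)\,L_3^{\mathbf q}\big].$$
Expand the second moment of this expression under $\nu$, using two independent routes. It factors over the front, the gap and the rear. The factor of the gap is $\mathbb E_\nu[L_2L_2']-1$, which vanishes unless the routes share a switch there. Since $0\le F^{\mathbf p}\le L_1^{\mathbf p}$ and $a\ge1/2$, (8) and Part 2 of Lemma 2 bound the second moment by $4\cdot2^{-h/2}$. So the replacement moves the law by at most $2^{-h/4}$. Making it for all hidden inputs costs at most $n2^{-h/4}$.

After these replacements, the fronts, the gaps and the links of inputs outside $I$ are independent of everything else, and they have the same law as under $\nu_I$. What remains is the rears of the hidden links and the links that do not leave an input. Their noise is planted along routes whose relevant digits are all uniform. By (8) and Part 1 of Lemma 2, its density has second moment at most $1+2^{2-h}$. So its law is within $2^{-h/2}$ of $\nu$.

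Thus $\nu_I$ and $\nu_I^*$ are within $n2^{-h/4}+2^{-h/2}=O(n^{-2})$ of each other, and the triangle inequality finishes the proof. △

### B.4 THE REDUCTION

**Proof of Theorem 3, Part 2.** Given $m$, let $n=\lceil4m/\eta\rceil$. Choose a rational constant $p>0$ so small that, for large $m$, at most $2^{m/2}$ vectors in $\mathbb F_2^n$ have weight at most $2pn$. Give $s_1$ a uniform prior and the other inputs independent Bernoulli$(p)$ priors. Choose $H$ and the masks uniformly, and let $s_1$ be the query. The conditions on $H$ in Section B.2 hold with probability $1-o(1)$.

With probability $1-o(1)$, the input $s$ is the only vector of weight at most $2pn$ with syndrome $Hs$. So the true posterior gives the actual value of $s_1$ expected probability $1-o(1)$. Suppose that a polynomial-time algorithm has expected error at most $\delta_0=\eta/4$. A bit drawn from its output then equals $s_1$ with probability at least $1-\eta/4-o(1)$.

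Given an LPN challenge $(H_0,v)$, proceed as follows.

1. Draw the noise on the $n$ fronts and the set $I$. Neither depends on $H$. With probability $1-o(1)$, the set $I\setminus\{1\}$ has at least $2m$ elements. Let $A$ consist of the first $2m$.
2. Place $H_0$ in the columns $A$ of $H$, and draw the other columns uniformly. Draw $s_i$ from its prior for each $i\notin A$. Put $b=v+\sum_{i\notin A}s_iH_i$, where $H_i$ is column $i$.
3. Set $s'_i=s_i$ for $i\notin A$, except that $s'_1=0$ if $1\in I$. Complete $s'$ on $A$ by Gaussian elimination so that $Hs'=b$. This is possible whenever $H_0$ has rank $m$, which has probability $1-o(1)$.
4. Draw $x(s')$ and the rest of the noise. The pairs $x(s')\circ\xi$ specify the masks and the readings. Run the algorithm on this network, with these readings and the outputs $b$. Accept if a bit drawn from its output equals $s_1$.

Suppose that $v=H_0s_0$, with $s_0$ a Bernoulli$(p)$ vector. Complete $s$ by placing $s_0$ on $A$. Then $s$ has its prior law and is independent of $H$, $I$ and $\xi$. Moreover, $Hs=Hs'=b$, and $s$ and $s'$ agree outside $I$. By Theorem 4, we accept with probability at least $1-\eta/4-o(1)$.

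Suppose instead that $v$ is uniform. Then $b$ is uniform and independent of all the draws made in Steps 1 and 2. When $1\in I$, the input to the algorithm is independent of $s_1$. So we accept with probability at most $1-\eta/2+o(1)$.

The advantage is at least $\eta/4-o(1)$, which contradicts LPN. △
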